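\documentclass[a4paper,11pt]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title[Local Shapley semigroups on the line]{Classification and minimax representation of translation-invariant local Shapley semigroups on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We classify the semigroups of monotone and additively homogeneous operators on the Lipschitz functions of one real variable which commute with translations, are continuous for the locally uniform convergence of equi-Lipschitz functions, and satisfy the maximum principle on rectangles. We assume neither convexity nor the existence of a generator. These semigroups are in bijection with the pairs formed by a continuous function and a suitable monotone family of Radon measures on the space of slopes. The measures may be singular, and then no equation $u_t=F(u_x,u_{xx})$ with $F$ continuous generates the semigroup. In all cases, the semigroup is the limit of the iterates of an explicit minimax operator. We deduce a parametrization of the positively homogeneous semigroups of this class, and we show that they are limits of values of recursive games with finitely many actions.
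\end{abstract}

\maketitle

\section{Introduction}

A zero-sum game in continuous time is described by the operators $S_t$ which send a terminal payoff to the value in horizon $t$. For example, when the players control the drift and the volatility of a particle on the line, $u(t,\cdot)=S_tu_0$ solves an Isaacs equation
\begin{equation}\label{eq:Isaacs}
u_t=\min_{a\in A}\max_{b\in B_a}\big\{\alpha_{ab}u_{xx}+\beta_{ab}u_x+r_{ab}\big\},\qquad \alpha_{ab}\geq0,
\end{equation}
in which $r_{ab}$ is the running payment~\cite{FS89}. Each $S_t$ preserves the order and commutes with the addition of constants, that is, it is a \emph{Shapley operator}. The dynamic programming principle says that the $S_t$ form a semigroup.

A single operator with these two properties always comes from a game. This was proved on $\R^n$ by Kolokoltsov~\cite{Kol92}, and with deterministic transitions by Rubinov and Singer~\cite{RS01}. Akian, Gaubert and Hochart~\cite{AGH18} extended the minimax formula to infinite dimension. They also identified the positively homogeneous Shapley operators with the operators of recursive games~\cite{Eve57}, in which there is no running payment, and on $\R^n$ they approximated them by games with finitely many actions. None of these results requires any smoothness.

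For semigroups, the known converse statements need further hypotheses. Alvarez, Guichard, Lions and Morel~\cite{AGLM93} showed that a local and translation-invariant semigroup of Shapley operators solves, in the viscosity sense, an equation $u_t=F(Du,D^2u)$ with $F$ continuous. They assume a regularity axiom, which is an estimate of order $t$ on the effect of smooth perturbations; see also Biton~\cite{Bit01}. Guillen and Schwab~\cite{GS19} obtained minimax formulas for generators that are Lipschitz on spaces of smooth functions. Another line of work assumes convexity, see~\cite{BDKN25,PCP26}.

These hypotheses exclude natural examples, already in dimension one. The total variation flow $u_t=(\sgn u_x)_x$ moves a nondegenerate extremum at infinite initial speed. It belongs to the family of interface laws $u_t=F(u_x,(\beta(u_x))_x)$ of Angenent and Gurtin~\cite{AG89}, where $\beta$ is nondecreasing. M.-H.~Giga and Y.~Giga~\cite{GG98,GG99} developed a theory of solutions for such laws, with $F$ continuous and $\beta$ of class $C^1$ outside a discrete set. Arbitrary anisotropies have been treated when the speed is affine in the curvature term~\cite{MR13,CMNP19}. These works start from an equation. We ask instead for the list of all the semigroups.

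In this paper, we give this list on the real line, for the translation-invariant semigroups that are continuous and local in the sense of Section~\ref{sec:prelim}. Such a semigroup moves the line of slope $p$ at a vertical speed $H(p)$. For every $c\neq H(p)$, it also has profiles with slopes near $p$ which travel at the vertical speed $c$. The horizontal length occupied by each set of slopes in these profiles defines a measure $\mu_c$. Our main result (Theorem~\ref{thm:main}) states that
\[
S\longmapsto\big(H,(\mu_c)_{c\in\R}\big)
\]
is a \emph{bijection} onto the set of pairs in which $H$ is continuous and $\mu_c$ is a Radon measure on $\{H\neq c\}$ that decreases to zero as $c$ moves away from $H$, with a one-sided continuity in $c$ as a normalization. Moreover, convergence of the semigroups is equivalent to convergence of these parameters. We then show that each of these semigroups is the limit value of an explicit game with perfect information and deterministic transitions (Theorem~\ref{thm:minimax}).

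As applications, we parametrize the positively homogeneous semigroups of this class (Corollary~\ref{cor:free}), and we obtain a continuous-time counterpart of the polyhedral approximation of~\cite{AGH18} (Corollary~\ref{cor:approx}). We do not treat higher dimensions or semigroups with jumps.

The classification is a nonlinear analogue of Feller's description of diffusions on the line by a speed measure~\cite{Fel57,IM65}, and of Stone's convergence theorem~\cite{Sto63}, except that the measures now live on slopes rather than on positions. Several tools are borrowed. Solutions are defined by comparison with special profiles, as in~\cite{CEG01}. We use the doubling of variables~\cite{CIL92} and the method of Barles and Souganidis~\cite{BS91}, and our game is akin to those of Kohn and Serfaty~\cite{KS10}. The main new step is a comparison principle that holds for arbitrary measures (Theorem~\ref{thm:comparison}). Its proof reduces the problem to two stationary functions, and then compares their Legendre transforms.

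\section{Preliminary results}\label{sec:prelim}

We denote by $V$ the space of Lipschitz functions $\R\to\R$, and by $V_L$ the set of $L$-Lipschitz functions, with the topology of locally uniform convergence. We set $\ell_p(x)=px$. A \emph{translate} of $u$ is a function $u(\cdot-z)+\lambda$, and $u$ has \emph{slopes in} $I$ if $u'\in I$ almost everywhere.

Recall that a continuous function is \emph{quasiconvex} on an interval if its maximum on every compact subinterval is attained at an endpoint. We say that a continuous function on $\R_+\times\R$ satisfies the \emph{maximum principle over} an open interval $J$ if its maximum on every rectangle $[t_1,t_2]\times[a,b]$ with $[a,b]\subset J$ is attained on the parabolic boundary $\{t=t_1\}\cup\{x=a\}\cup\{x=b\}$. This property passes to locally uniform limits.

\subsection{The axioms}
We call \emph{local Shapley semigroup} a family of maps $S_t:V\to V$, $t\geq0$, such that $S_0$ is the identity, $S_{t+s}=S_tS_s$, and
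\begin{gather*}
u\leq v\implies S_tu\leq S_tv; \tag{\textsf{M}}\label{M}\\
S_t(u+\lambda)=S_tu+\lambda\quad\text{for }\lambda\in\R; \tag{\textsf{AH}}\label{AH}\\
S_t(u(\cdot+z))=(S_tu)(\cdot+z)\quad\text{for }z\in\R; \tag{\textsf{T}}\label{T}\\
(t,u)\mapsto S_tu(0)\text{ is continuous on }\R_+\times V_L\text{ for every }L; \tag{\textsf{C}}\label{C}\\
S_tu(x)-S_tv(x)\text{ satisfies the maximum principle over }\R, \tag{\textsf{L}}\label{L}
\end{gather*}
for all $u,v\in V$. Thus translation invariance is part of the definition. The locality axiom~\eqref{L} is the one that rules out jumps. The function $(t,x)\mapsto S_tu(x)$ is the \emph{orbit} of $u$.

Comparing $u$ with its translates shows that $S_t$ preserves the property of having slopes in a given compact interval. Since $\{u\in V_L\mid u(0)=0\}$ is compact,
\[
\omega_L(t):=\sup\{\|S_su-u\|_\infty\mid u\in V_L,\ s\leq t\}
\]
is finite and tends to $0$ with $t$. Moreover, $S_t\ell_p-\ell_p$ is a constant which is additive and continuous in $t$. Hence
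\begin{equation}\label{eq:H}
S_t\ell_p=\ell_p+tH(p)
\end{equation}
for a continuous function $H$.

We write $S^n\to S$ if $S^n_tu(0)\to S_tu(0)$ uniformly on the compact subsets of each $\R_+\times V_L$. This convergence is metrizable. It means that the orbit of $u_n$ under $S^n$ tends locally uniformly to the orbit of $u$ under $S$ whenever $u_n\to u$ in some $V_L$.

\begin{example}\label{ex:visc}
Let $F:\R^2\to\R$ be continuous, and nondecreasing in its second argument. We use the following standard facts on $u_t=F(u_x,u_{xx})$, see~\cite{CIL92,GGIS91}. Every initial datum in $V$ has a unique uniformly continuous viscosity solution. Comparison holds on rectangles, and on the whole line for uniformly continuous sub- and supersolutions. Solutions are stable under locally uniform convergence of $F$ and convergence of the datum in $V_L$. Consequently, the solution operators form a local Shapley semigroup $S^F$, and $S^{F_n}\to S^F$ if $F_n\to F$ locally uniformly.
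\end{example}

\subsection{Characteristic pairs and waves}
A \emph{characteristic pair} $(H,\mu)$ consists of a continuous function $H:\R\to\R$ and, for each $c\in\R$, a nonnegative Radon measure $\mu_c$ on the open set $\{H\neq c\}$. We require that, for every compact interval $I$ and every Borel set $B\subset I$,
\begin{itemize}
\item $c\mapsto\mu_c(B)$ is nonincreasing and right-continuous for $c>\max_IH$;
\item $c\mapsto\mu_c(B)$ is nondecreasing and left-continuous for $c<\min_IH$;
\item $\mu_c(I)\to0$ as $|c|\to\infty$.
\end{itemize}
The \emph{dual} pair is $\hat H(p)=-H(-p)$, $\hat\mu_c(B)=\mu_{-c}(-B)$. The dual of a local Shapley semigroup is $\hat S_tu=-S_t(-u)$.

If $\gamma$ is convex and continuous on a compact interval $I=[p,q]$, we set
\[
W_\gamma(x)=\max_{r\in I}\{rx-\gamma(r)\}.
\]
The \emph{core} of $W_\gamma$, or of $-W_\gamma$, is the open interval $(\gamma'(p+),\gamma'(q-))$, taken to be empty if $p=q$. Adding affine functions to $\gamma$ produces the translates of $W_\gamma$. If $\gamma_n\to\gamma$ on $(p,q)$, each compact subset of the core of $W_\gamma$ eventually lies in the core of $W_{\gamma_n}$.

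Fix a characteristic pair. A \emph{convex wave of speed $c$} is a function $W_\gamma$ such that $I\subset\{H<c\}$ and $\gamma''=\mu_c$ on $(p,q)$. We allow $p=q$, so $\ell_p$ is a convex wave of any speed $c>H(p)$. A \emph{concave wave of speed $c$} is the negative of a convex wave of speed $-c$ of the dual pair. When $p<q$, the normalization $\gamma(p)=\gamma(q)=0$ gives
\begin{equation}\label{eq:green}
\gamma(r)=-\int_I\frac{(\min(r,s)-p)(q-\max(r,s))}{q-p}\,\mu_c(ds).
\end{equation}
In particular, the normalized convex wave with $I=[-L,L]$ satisfies
\begin{equation}\label{eq:tip}
W(x)\geq L|x|,\qquad W(0)\leq L\,\mu_c(I).
\end{equation}

An \emph{upper barrier} is either a convex wave, with domain $\R$, or a concave wave, with its core as domain. A \emph{lower barrier} is either a concave wave, with domain $\R$, or a convex wave, with its core as domain.

Let $u:\R_+\times\R\to\R$ be uniformly continuous, with $u(t,\cdot)\in V_L$ for some $L$ and all $t$. We call $u$ a \emph{subsolution} for $(H,\mu)$ if, for every $c$ and every upper barrier $W$ of speed $c$, the function $u-W-ct$ satisfies the maximum principle over the domain of $W$. We call it a \emph{supersolution} if $W+ct-u$ does so for every lower barrier, and a \emph{solution} if both conditions hold.

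\subsection{A lemma on Legendre transforms}
The next lemma turns comparison with all the translates of a convex function into an inequality between measures.

\begin{lemma}\label{lem:legendre}
Let $\gamma$ be convex and continuous on $[p,q]$, let $u$ be continuous on $[a,b]$, and set $u^*(r)=\max_{a\leq x\leq b}\{rx-u(x)\}$.
\begin{enumerate}
\item[(i)] If $u-W$ is quasiconvex on $[a,b]$ for every translate $W$ of $W_\gamma$, then $u^*-\gamma$ is concave on $[p,q]$.
\item[(ii)] Suppose that, for every translate $W$ of $W_\gamma$, the function $W-u$ is quasiconvex on the intersection of $(a,b)$ with the core of $W$. Let $I\subset[p,q]$ be an interval such that, for $r\in I$, the maximum defining $u^*(r)$ is attained neither at $a$ nor at $b$. Then $u^*-\gamma$ is convex on $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose not. After adding an affine function to $\gamma$, there are $r_1<r<r_2$ in $(p,q)$ such that $u^*-\gamma$ is nonnegative on $[r_1,r_2]$, zero at $r$, and positive at $r_1$ and $r_2$. Let $x_i$ attain the maximum in $u^*(r_i)$. Then
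\[
W_\gamma(x_i)\geq r_ix_i-\gamma(r_i)>r_ix_i-u^*(r_i)=u(x_i).
\]
A subgradient $x$ of $\gamma$ at $r$ is also a subgradient of $u^*$ at $r$, so $x_1\leq x\leq x_2$. As $W_\gamma(x)=rx-u^*(r)\leq u(x)$, the function $u-W_\gamma$ is not quasiconvex.

(ii) Suppose not. We may now assume that $r_1<r<r_2$ are interior to $I$ and that $u^*-\gamma$ is nonpositive on $[r_1,r_2]$, zero at $r$, and negative at $r_1$ and $r_2$. Let $x\in(a,b)$ attain the maximum in $u^*(r)$, so that $W_\gamma(x)\geq u(x)$. Put $x_1=\gamma'(r_1+)$ and $x_2=\gamma'(r_2-)$. The inequalities
\[
\gamma(r_1)>u^*(r_1)\geq\gamma(r)-(r-r_1)x\geq\gamma(r_1)+(r-r_1)(x_1-x)
\]
show that $x_1<x$. Similarly $x<x_2$. For $y\in[x_1,x_2]\cap[a,b]$ there is $s\in[r_1,r_2]$, with $s=r_i$ if $y=x_i$, such that
\[
W_\gamma(y)=sy-\gamma(s)\leq sy-u^*(s)\leq u(y).
\]
The first inequality is strict if $y\in\{x_1,x_2\}$, and the second one is strict if $y\in\{a,b\}$. So $W_\gamma-u$ is negative at both ends of $[x_1,x_2]\cap[a,b]$ and nonnegative at $x$. The interior of this interval lies in $(a,b)$ and in the core, which is a contradiction.
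\end{proof}

\section{Representation theorems}

We first show that a characteristic pair determines at most one evolution. We then attach a pair to each semigroup, and prove that all pairs occur.

\subsection{A comparison principle}

\begin{theorem}\label{thm:comparison}
Let $u$ be a subsolution and $v$ a supersolution for a characteristic pair $(H,\mu)$. If $u(0,\cdot)\leq v(0,\cdot)$, then $u\leq v$.
\end{theorem}

\begin{proof}
\emph{Step 1: doubling the variables.} Suppose not, and choose $T,\eta>0$ such that $m_0:=\sup_{[0,T]\times\R}(u-v-\eta t)>0$. On $[0,T]^2\times\R^2$, let
\[
\Phi(t,s,x,y)=u(t,x)-v(s,y)-\eta t-\frac{(t-s)^2+(x-y)^2}{\eps}.
\]
As $u-v$ is bounded above on $[0,T]\times\R$, the supremum $m\geq m_0$ of $\Phi$ is finite, and $|t-s|+|x-y|=O(\sqrt\eps)$ on $\{\Phi\geq0\}$. By uniform continuity and the initial inequality, we can fix $\eps$ so small that $\Phi\leq m_0/2$ whenever $t=0$ or $s=0$.

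Take a maximizing sequence $(t_n,s_n,x_n,y_n)$. Shift $u$ and $v$ in space by $x_n$, subtract $u(0,x_n)$ from both, and extract locally uniform limits. This is possible because $u(t_n,x_n)-v(s_n,y_n)$ is bounded. The limits are again a subsolution and a supersolution. So we may assume that $m$ is attained at a point $(t_0,s_0,x_0,y_0)$, with $t_0,s_0>0$.

Set $\alpha=2(t_0-s_0)/\eps$, $r=2(x_0-y_0)/\eps$, and
\[
\phi(t)=(\alpha+\eta)(t-t_0)+\tfrac3\eps(t-t_0)^2,\qquad
\psi(s)=-\alpha(s-s_0)+\tfrac3\eps(s-s_0)^2 .
\]
The initial inequality is no longer needed, and we replace $v(s,y)$ by $v(s,y+y_0-x_0)+u(t_0,x_0)-v(s_0,y_0)$. Expanding the squares in $\Phi\leq m$ gives
\begin{multline}\label{eq:doubled}
[u(t,x)-\phi(t)]-[v(s,y)+\psi(s)]\\
\leq r(x-y)+\frac{(x-y)^2}{\eps}-\frac{(t-t_0)^2+(s-s_0)^2}{\eps}.
\end{multline}

\emph{Step 2: eliminating time.} Define
\[
f(x)=\max_{0\leq t\leq T}\{u(t,x)-\phi(t)\},\qquad g(x)=\min_{0\leq s\leq T}\{v(s,x)+\psi(s)\}.
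\]
By~\eqref{eq:doubled}, these Lipschitz functions satisfy
\begin{equation}\label{eq:fg}
f(x)-g(y)\leq r(x-y)+(x-y)^2/\eps,\qquad f(x_0)=g(x_0).
\end{equation}
Pick $c\in(\alpha,\alpha+\eta)$ with $c\neq H(r)$. Pick $0<\delta<\min(t_0,s_0)/2$ such that $\phi'(t)>c$ for $|t-t_0|\leq2\delta$ and $-\psi'(s)<c$ for $|s-s_0|\leq2\delta$. Let $J$ be the component of $\{g-f<\delta^2/\eps\}$ that contains $x_0$. For $x\in J$, inequality~\eqref{eq:doubled} shows that the optimal times in $f(x)$ and $g(x)$ are within $\delta$ of $t_0$ and $s_0$.

We claim that, for every upper barrier $W$ of speed $c$, the function $f-W$ is quasiconvex on the part of $J$ lying in the domain of $W$. Otherwise its maximum on some $[a,b]$ is attained at a point $x_1$ and exceeds its values at $a$ and $b$. Let $t_1$ be optimal in $f(x_1)$. On $[t_1-\delta,t_1]\times[a,b]$,
\[
u(t,x)-W(x)-ct\leq[f(x)-W(x)]+[\phi(t)-ct],
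\]
with equality at $(t_1,x_1)$, and the last bracket is strictly increasing. This contradicts the maximum principle and proves the claim. In the same way, since $\psi(s)+cs$ is strictly increasing near $s_0$, the function $W-g$ is quasiconvex on the part of $J$ lying in the domain of any lower barrier $W$ of speed $c$.

We may assume that $H(r)<c$. Indeed, passing to the dual pair and replacing $(f,g,r,c)$ by $(-g,-f,-r,-c)$ preserves~\eqref{eq:fg}, the interval $J$, and the two quasiconvexity properties.

\emph{Step 3: a supporting line.} Let $\ell(x)=f(x_0)+r(x-x_0)$. For $p$ near $r$, the function $\ell_p$ is a convex wave of speed $c$, so $f-\ell_p$ is quasiconvex on $J$. If $p>r$, then by~\eqref{eq:fg} it is smaller than its value at $x_0$ just to the right of $x_0$. It is therefore at least this value at all points of $J$ to the left of $x_0$. Letting $p\downarrow r$, and arguing symmetrically with $p<r$, we get $\ell\leq f\leq g$ on $J$.

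There are $a<x_0<b$ in $J$ at which $g>\ell$. On a side where $J$ is bounded, this holds because $g-f$ tends to $\delta^2/\eps$ at the endpoint. On an unbounded side, we would otherwise have $f=\ell$ on a half-line. Take a convex wave $W$ of speed $c$ whose interval of slopes has $r$ in its interior. Then $\ell-W$ tends to $-\infty$ in both directions, and a distant translate of $W$ contradicts Step~2.

\emph{Step 4: passing to slopes.} Let $f^*$ and $g^*$ be the Legendre transforms relative to $[a,b]$. We have $f^*\geq g^*$, with equality at $r$. The maximum in $g^*(r)$ is attained neither at $a$ nor at $b$, and this remains true for all the slopes in a small compact interval $I\subset\{H<c\}$ centered at $r$. Let $\gamma$ define a convex wave of speed $c$ on $I$. By Lemma~\ref{lem:legendre}, $f^*-\gamma$ is concave and $g^*-\gamma$ is convex on $I$. So $f^*-g^*$ is concave and nonnegative on $I$, and it vanishes at the center. It thus vanishes on $I$.

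Take $p\in I\setminus\{r\}$ and $y\in(a,b)$ with $g^*(p)=py-g(y)$. For $x\in[a,b]$,
\[
f(x)\geq px-f^*(p)=g(y)+p(x-y).
\]
With~\eqref{eq:fg}, this gives $(p-r)(x-y)\leq(x-y)^2/\eps$ for all $x$ near $y$, which is impossible.
\end{proof}

\subsection{The characteristics of a semigroup}
In this subsection, $S$ is a local Shapley semigroup and $H$ is given by~\eqref{eq:H}. We say that $W\in V$ is \emph{$c$-upper} on an open interval $J$ if $S_tv-W-ct$ satisfies the maximum principle over $J$ for every $v\in V$. We say that it is \emph{$c$-lower} on $J$ if $W+ct-S_tv$ does.

\begin{lemma}\label{lem:steps}
Let $W_n\to W$ in $V_L$ and $h_n\downarrow0$. Suppose that, on each compact subset of $J$, we have $S_{h_n}W_n\geq W_n+ch_n$ for $n$ large. Then $W$ is $c$-lower on $J$. With the reverse inequality, $W$ is $c$-upper on $J$.
\end{lemma}

\begin{proof}
By duality, \eqref{AH} and the semigroup law, it suffices to prove the following: if $S_tv\geq W+ct$ on the parabolic boundary of $[0,T]\times[a,b]$, with $[a,b]\subset J$, then the same holds in this rectangle. Write $h=h_n$ and $\eps_n=\max_{[a,b]}|W_n-W|+\omega_L(h)+|c|h$. We show by induction that, for $kh\leq T$,
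\[
S_{kh}v\geq W_n+ckh-\eps_n\quad\text{on }[a,b].
\]
The case $k=0$ is clear. If $(k+1)h\leq T$ and $0\leq s\leq h$, then at the points $a$ and $b$,
\[
S_{kh+s}v\geq W+c(kh+s)\geq S_sW_n+ckh-\eps_n .
\]
By~\eqref{L} and the induction hypothesis, $S_{(k+1)h}v\geq S_hW_n+ckh-\eps_n$ on $[a,b]$, which gives the next step. We conclude by letting $n\to\infty$.
\end{proof}

In particular, $W$ is $c$-upper on $\R$ as soon as
\begin{equation}\label{eq:excessive}
S_tW\leq W+ct\qquad\text{for all }t\geq0.
\end{equation}

\begin{lemma}\label{lem:static}
Let $c_1<c_2$.
\begin{enumerate}
\item[(i)] If $W_1$ is $c_1$-upper and $W_2$ is $c_2$-lower on $J$, then $W_2-W_1$ is quasiconvex on $J$.
\item[(ii)] If $W_{\gamma_1}$ is $c_1$-upper on $\R$ and $W_{\gamma_2}$ is $c_2$-lower on its core, then $\gamma_1''\geq\gamma_2''$ in the interior of the common domain of $\gamma_1$ and $\gamma_2$.
\end{enumerate}
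\end{lemma}

\begin{proof}
(i) Otherwise, after adding a constant, $W_2\leq W_1$ on some $[a,b]\subset J$, with equality at a point $x_0$ and strict inequality at $a$ and $b$. Let $v=(W_1+W_2)/2$. For $T$ small, $W_2+c_2t\leq S_tv\leq W_1+c_1t$ on the parabolic boundary of $[0,T]\times[a,b]$, hence also at $(T,x_0)$. This forces $c_2\leq c_1$.

(ii) By (i), we can apply Lemma~\ref{lem:legendre}(ii) to $\gamma=\gamma_2$ and $u=W_{\gamma_1}$. We take for $I$ any compact interval interior to both domains, and we take $[a,b]$ so large that its interior contains the subgradients of $\gamma_1$ on $I$. Then $u^*=\gamma_1$ on $I$.
\end{proof}

We obtain the waves of $S$ from an obstacle problem.

\begin{lemma}\label{lem:obstacle}
Let $I=[p,q]\subset\{H<c\}\cap[-L,L]$ with $p<q$, and let $\Lambda=\max(\ell_p,\ell_q)$. Among the functions $W\geq\Lambda$ in $V$ satisfying~\eqref{eq:excessive}, there is a least one, denoted by $W_{c,I}$. It equals $W_{\gamma}$ for a convex continuous function $\gamma=\gamma_{c,I}\leq0$ on $I$, and it is $c$-lower on its core. Moreover, if $v\in V_L$ satisfies $S_hv\leq v+c_0h$ for some $h>0$ and $c_0\leq c$, then
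\begin{equation}\label{eq:bound}
W_{c,I}-\Lambda\leq2\big(\|v-\Lambda\|_\infty+\omega_L(h)+|c_0|h\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $v$ be as in the last assertion, with $v-\Lambda$ bounded. The function $S_sv-c_0s$ does not increase when $s$ is increased by $h$. Hence $\tilde v=\min_{0\leq s\leq h}(S_sv-c_0s)$ satisfies
\[
S_t\tilde v-c_0t\leq\min_{t\leq s\leq t+h}(S_sv-c_0s)\leq\tilde v .
\]
Also $\|\tilde v-v\|_\infty\leq\omega_L(h)+|c_0|h$. Adding a constant to $\tilde v$, we get a majorant of $\Lambda$ which satisfies~\eqref{eq:excessive} and the bound in~\eqref{eq:bound}.

Such a function $v$ exists. Let $v_1$ be a mollification of $\Lambda$, and put $v_N(x)=Nv_1(x/N)$. As $N\to\infty$, every limit of translates of $v_N$ vanishing at $0$ is some $\ell_r$ with $r\in I$. So~\eqref{C} yields
\begin{equation}\label{eq:bowl}
\limsup_{N\to\infty}\ \sup_\R\,(S_1v_N-v_N)\leq\max_IH<c .
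\end{equation}

For $h>0$, iterate the map $w\mapsto\max(\Lambda,S_hw-ch)$ starting from $\Lambda$. The iterates increase, have slopes in $I$, and stay below every majorant of $\Lambda$ satisfying~\eqref{eq:excessive}. By~\eqref{C}, their limit $W^h$ is a fixed point of this map. Let $W$ be a limit point of $W^h$ as $h\to0$. Since $S_{kh}W^h\leq W^h+ckh$ for all $k$, the function $W$ satisfies~\eqref{eq:excessive}. It is therefore the least majorant. By Lemma~\ref{lem:steps}, it is $c$-lower on every component of $\{W>\Lambda\}$.

Suppose that $W$ is not convex. Then, for some $r\in I$ and some $[a,b]$, the maximum $M$ of $W-\ell_r$ on $[a,b]$ exceeds its values at $a$ and $b$. Since $\Lambda$ is convex and $\Lambda\leq W$, we have $\Lambda-\ell_r<M$ on $[a,b]$. So a maximizer lies in a component of $\{W>\Lambda\}\cap(a,b)$ at both ends of which $W-\ell_r<M$. This contradicts Lemma~\ref{lem:static}(i), because $\ell_r$ is $H(r)$-upper and $H(r)<c$.

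Thus $W$ is convex. Its Legendre transform $\gamma$ has domain $I$, where it is nonpositive and lower semicontinuous, hence continuous. For $x$ in the core, $W(x)>px-\gamma(p)\geq px$, and likewise $W(x)>qx$. So the core is contained in $\{W>\Lambda\}$.
\end{proof}

\begin{proposition}\label{prop:char}
There is a unique characteristic pair for which all the orbits of $S$ are solutions. It is given by~\eqref{eq:H}, by
\begin{equation}\label{eq:mu}
\mu_c=\gamma_{c,I}''\quad\text{in the interior of any compact interval }I\subset\{H<c\},
\end{equation}
and by the dual formula on $\{H>c\}$.
\end{proposition}

We call this pair the \emph{characteristics} of $S$.

\begin{proof}
By Lemmas~\ref{lem:static}(ii) and~\ref{lem:obstacle},
\begin{equation}\label{eq:interlace}
\gamma''_{c_1,I_1}\geq\gamma''_{c_2,I_2}\quad\text{in the interior of }I_1\cap I_2,\quad\text{if }c_1<c_2.
\end{equation}
Define $\mu_c$ in the interior of $I\subset\{H<c\}$ as the increasing limit of $\gamma''_{c',I}$ as $c'\downarrow c$. By~\eqref{eq:interlace}, these definitions agree on overlaps, and
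\[
\mu_{c'}\leq\gamma''_{c',I}\leq\mu_c\leq\gamma''_{c,I}\qquad\text{for }c<c'.
\]
So $\mu_c$ is a Radon measure on $\{H<c\}$, nonincreasing and right-continuous in $c$. Take $v=\Lambda$ and $c_0=\omega_L(h)/h$ in~\eqref{eq:bound}. We get $-4\omega_L(h)\leq\gamma_{c,I}\leq0$ for $c$ large. Hence $\gamma_{c,I}\to0$ uniformly as $c\to\infty$, and $\mu_c(K)\to0$ for every compact set $K$. The dual construction defines $\mu_c$ on $\{H>c\}$, and $(H,\mu)$ is a characteristic pair.

Let $\gamma$ be given by~\eqref{eq:green}. For $c'>c$, the function $\gamma-\gamma_{c',I}$ is convex on $I$. The Legendre transform of a sum of two convex functions with the same domain is the infimal convolution of their transforms~\cite[Th.~16.4]{Roc70}. So $W_\gamma$ is an infimum of translates of $W_{c',I}$, and~\eqref{M} gives $S_tW_\gamma\leq W_\gamma+c't$. Letting $c'\downarrow c$ and using $W_\gamma\geq\Lambda$, we obtain $W_\gamma\geq W_{c,I}$. On the other hand, $\gamma_{c,I}-\gamma$ is convex and is nonpositive at the ends of $I$, so $W_\gamma\leq W_{c,I}$. This proves~\eqref{eq:mu}.

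It follows that every convex wave of speed $c$ is $c$-upper on $\R$ and $c$-lower on its core; for $p=q$ this comes from~\eqref{eq:H}. Together with the dual statement, this says that all orbits are solutions.

Suppose that they are also solutions for $(\tilde H,\tilde\mu)$. If $\tilde H(r)<c<H(r)$, take a convex wave $W$ of this pair, of speed $c$, whose interval of slopes has $r$ in its interior. It is $c$-upper, $\ell_r$ is $H(r)$-lower, and $\ell_r-W\to-\infty$ in both directions, contrary to Lemma~\ref{lem:static}(i). By duality, $\tilde H=H$. Lemma~\ref{lem:static}(ii) now gives $\tilde\mu_c\geq\mu_{c'}$ and $\mu_c\geq\tilde\mu_{c'}$ on $\{H<c\}$ for all $c'>c$. By right-continuity and duality, $\tilde\mu=\mu$.
\end{proof}

\begin{example}\label{ex:smooth}
Let $K:\R^2\to\R$ be continuous, with $K(p,\cdot)$ an increasing bijection of $\R$ for every $p$. Its inverse $F(p,\cdot)$ defines a continuous function $F$. The characteristics of $S^F$ are
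\[
H(p)=F(p,0),\qquad \mu_c(dp)=dp/|K(p,c)|.
\]
Indeed, a wave of speed $c$ of this pair is $C^1$. It is affine outside its core, and on its core it is a $C^2$ solution of $F(W',W'')=c$. So $W+ct$ is a viscosity supersolution over the domain of $W$ if $W$ is an upper barrier, and a viscosity subsolution if $W$ is a lower barrier. By comparison on rectangles, the orbits of $S^F$ are solutions for this pair.
\end{example}

\subsection{The classification}
Let $(H_n,\mu^n)$ and $(H,\mu)$ be characteristic pairs. We write $(H_n,\mu^n)\to(H,\mu)$ if $H_n\to H$ locally uniformly and, for a dense set of values of $c$, $\mu^n_c\to\mu_c$ vaguely on $\{H\neq c\}$, that is, against continuous functions with compact support in this set.

\begin{proposition}\label{prop:stability}
Let $S^n$ be local Shapley semigroups whose characteristics converge to a characteristic pair $(H,\mu)$. Then $S^n$ converges to a local Shapley semigroup with characteristics $(H,\mu)$.
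\end{proposition}

\begin{proof}
Let $D$ be the dense set in the definition. By~\eqref{eq:green}, a wave of $(H,\mu)$ of speed $c\in D$ is a uniform limit of waves of speed $c$ of the pairs $(H_n,\mu^n)$. By one-sided continuity in $c$, any wave of $(H,\mu)$ is a uniform limit of waves with speeds in $D$ tending to its own speed. In both cases, compact subsets of the limiting core eventually lie in the approximating cores. So the maximum principles which define solutions pass from $(H_n,\mu^n)$ to $(H,\mu)$ under locally uniform limits.

Let $u\in V_L$, $I=[-L,L]$, and $c\in D$ with $c>\max_IH$. For $n$ large, the normalized convex wave of $S^n$ with speed $c$ and slopes $I$ satisfies~\eqref{eq:excessive} and~\eqref{eq:tip}. Comparing $u$ with its translates gives
\[
S^n_tu\leq u+L\mu^n_c(I)+ct .
\]
Now $\limsup_n\mu^n_c(I)\leq\mu_c(I)$, which is small for $c$ large. With the dual estimate, this shows that the orbits of all the $S^n$ starting in $V_L$ have a common modulus of continuity.

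Let $u_n\to u$ in $V_L$. Every limit point of the orbits $S^n_tu_n$ is a solution for $(H,\mu)$ with initial value $u$. By Theorem~\ref{thm:comparison} there is only one such solution. So the orbits converge, and we denote their limit by $S_tu$. The semigroup law follows from uniqueness. So does~\eqref{C}, since the orbits of $S$ starting in $V_L$ are equicontinuous and limits of solutions are solutions. The remaining axioms pass to the limit. By Proposition~\ref{prop:char}, the characteristics of $S$ are $(H,\mu)$.
\end{proof}

\begin{theorem}\label{thm:main}
The map which sends a local Shapley semigroup on the line to its characteristics is a bijection onto the set of characteristic pairs. The orbit of $u\in V$ is the unique solution with initial value $u$ for the corresponding pair. Moreover, for local Shapley semigroups $S^n$ and $S$, we have $S^n\to S$ if, and only if, the characteristics of $S^n$ converge to those of $S$.
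\end{theorem}

\begin{proof}
Injectivity and the description of the orbits follow from Proposition~\ref{prop:char} and Theorem~\ref{thm:comparison}.

For surjectivity, it suffices by Proposition~\ref{prop:stability} to approximate a given pair $(H,\mu)$ by pairs as in Example~\ref{ex:smooth}. Let $\chi_n$ be a continuous probability density supported in $[-1/n,1/n]$, and let
\[
\delta_n(p)=\tfrac1n+\max_{|r-p|\leq1/n}|H(r)-H(p)|.
\]
For $c\neq H(p)$, with $\sigma=\sgn(c-H(p))$, put
\[
d_n(p,c)=\frac1{n|c-H(p)|}+\int_1^2\!\!\int\chi_n(p-r)\,\mu_{c+\sigma\tau\delta_n(p)}(dr)\,d\tau .
\]
In the relevant range, $\int\chi_n(p-r)\mu_{c'}(dr)$ is locally bounded, continuous in $p$ and monotone in $c'$. Hence $d_n$ is continuous. On each side of $H(p)$, it decreases strictly from $+\infty$ to $0$ as $|c-H(p)|$ grows. Set $K_n=\sigma/d_n$, and $K_n=0$ when $c=H(p)$. Since $|K_n|\leq n|c-H(p)|$, the function $K_n$ is continuous, and Example~\ref{ex:smooth} provides a semigroup with characteristics $H$ and $d_n(p,c)\,dp$. On a compact subset of $\{H<c\}$, for $c'>c$ and $n$ large,
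\[
\chi_n*\mu_{c'}\leq d_n(\cdot,c)-\frac1{n(c-H)}\leq\chi_n*\mu_c .
\]
Let $n\to\infty$ and then $c'\downarrow c$. With the dual argument on $\{H>c\}$, we find that $d_n(p,c)\,dp\to\mu_c$ vaguely for every $c$.

Convergence of the characteristics implies $S^n\to S$, by Proposition~\ref{prop:stability} and injectivity. Conversely, suppose that $S^n\to S$. Then $H_n\to H$ locally uniformly by~\eqref{eq:H}. Fix a nondegenerate compact interval $I\subset\{H<c\}$. By~\eqref{eq:bowl}, there is $N$ such that $S^n_1v_N\leq v_N+c$ for $n$ large. So, by~\eqref{eq:bound}, the functions $W^n_{c,I}-\Lambda$ are uniformly bounded. Any limit point of $W^n_{c,I}$ has the form $W_\gamma$, with $\gamma^n_{c,I}\to\gamma$ in the interior of $I$ along the subsequence. For $S$, this limit is $c$-upper on $\R$ and $c$-lower on its core. By Lemma~\ref{lem:static}(ii),
\[
\mu_{c_2}\leq\gamma''\leq\mu_{c_1}\quad\text{in the interior of }I,\quad\text{for }\max_IH<c_1<c<c_2 .
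\]
If $c$ is a continuity point of $c\mapsto\mu_c(I)$, then $\gamma''=\mu_c$, and so $\mu^n_c\to\mu_c$ vaguely in the interior of $I$. Using intervals with rational endpoints, and duality, we obtain the convergence for all but countably many $c$.
\end{proof}

\subsection{Minimax representation}
We now build a game from the characteristics. For $h>0$, let $A_h$ be the set of tuples $(c,W,a,b)$ such that $c\geq-h^{-1/4}$, $a<0<b$, and $W$ is an upper barrier of speed $c$ whose domain contains $[a,b]$, with $W(0)=0$. Define
\begin{equation}\label{eq:game}
T_hu(x)=\inf_{(c,W,a,b)\in A_h}\ \max_{a\leq y\leq b}\Big\{u(x+y)-W(y)+ch+\sqrt h\,\mathbf 1_{\{a,b\}}(y)\Big\}.
\end{equation}
The minimizer announces a piece of wave and pays for its speed. The maximizer then moves the state along this piece, and receives a bonus if the state reaches one of its ends. As $T_hu\geq u-h^{3/4}$, the operator $T_h$ takes finite values. It satisfies \eqref{M}, \eqref{AH} and \eqref{T}, and so it preserves each $V_L$.

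\begin{theorem}\label{thm:minimax}
Let $S$ be a local Shapley semigroup on the line, and define $T_h$ by~\eqref{eq:game} from its characteristics. Then, for every $u\in V$,
\[
S_tu(x)=\lim_{h\to0}T_h^{\lfloor t/h\rfloor}u(x)
\]
locally uniformly in $(t,x)$.
\end{theorem}

\begin{proof}
Let $W$ be a barrier of speed $c$, let $[a,b]$ lie in its domain, and let $\kappa>0$. We claim that the following holds for $v\in V$, when $h$ is small in terms of $c$ and $\kappa$ only.
\begin{enumerate}
\item[(a)] If $W$ is an upper barrier, $v\leq W$ on $[a,b]$, and $v\leq W-\kappa$ at $a$ and $b$, then $T_hv\leq W+ch$ on $(a,b)$.
\item[(b)] If $W$ is a lower barrier, $v\geq W$ on $[a,b]$, and $v\geq W+\kappa$ at $a$ and $b$, then $T_hv\geq W+ch$ on $(a,b)$.
\end{enumerate}
By translation, it is enough to check these inequalities at the point $0\in(a,b)$, with $W(0)=0$. For (a), the minimizer plays $(c,W,a,b)$, and we only need $\sqrt h\leq\kappa$ and $c\geq-h^{-1/4}$.

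For (b), let $(c',W',a',b')\in A_h$. If $c'\geq c$, the maximizer plays $y=0$. If $c'<c$, then $W-W'$ is quasiconvex on $[a,b]\cap[a',b']$ by Lemma~\ref{lem:static}(i). So $W(y)\geq W'(y)$ at an endpoint $y$ of this interval. Playing $y$ yields at least $\min(\kappa,\sqrt h)-h^{3/4}$, which exceeds $ch$ for $h$ small.

Now let $u\in V_L$ and $I=[-L-1,L+1]$. Apply (a) and (b) repeatedly to waves with slopes $I$ and speeds $\pm c$. The conditions at the endpoints hold on all sufficiently large intervals, because the iterates stay in $V_L$. By~\eqref{eq:tip}, for $c$ large, $h$ small and all $k$,
\[
\|T_h^ku-u\|_\infty\leq(L+1)\big(\mu_c(I)+\mu_{-c}(I)\big)+ckh .
\]
This bound is uniform over $u\in V_L$. So every sequence $h\to0$ has a subsequence along which $T_h^{\lfloor t/h\rfloor}u$ converges locally uniformly. The limit $w$ is uniformly continuous and $L$-Lipschitz in $x$, and $w(0,\cdot)=u$.

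Let $W$ be an upper barrier of speed $c$, and suppose that $w\leq W+ct-2\kappa$ on the parabolic boundary of a rectangle over its domain. For $h$ small in the subsequence, the iterates satisfy the same inequality, with $\kappa$ in place of $2\kappa$, at the first grid time of the rectangle and on its lateral sides. By (a) and induction, $T_h^ku\leq W+ckh$ in the rectangle, and so $w\leq W+ct$ there. Since $\kappa$ is arbitrary and constants may be added to $W$, the function $w$ is a subsolution. By (b), it is a supersolution. Theorem~\ref{thm:comparison} shows that $w$ is the orbit of $u$.
\end{proof}

\section{Applications}

We first compare the classification with the class of equations in Example~\ref{ex:visc}, and then turn to recursive games.

\subsection{Semigroups with singular characteristics}

\begin{corollary}\label{cor:singular}
If $S=S^F$ with $F$ as in Example~\ref{ex:visc}, then every $\mu_c$ has a locally bounded density on $\{H\neq c\}$. Hence every characteristic pair without this property defines a local Shapley semigroup which is not of this form.
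\end{corollary}

\begin{proof}
We have $H=F(\cdot,0)$. For a compact interval $I\subset\{H<c\}$, choose $k>0$ with $F(\cdot,k)\leq c$ on $I$. If $\gamma''=1/k$ on $I$, then $W_\gamma+ct$ is a viscosity supersolution, so $W_\gamma$ is $c$-upper. By Lemma~\ref{lem:static}(ii) and right-continuity, $\mu_c\leq dp/k$ in the interior of $I$. We conclude by duality and Theorem~\ref{thm:main}.
\end{proof}

\begin{example}
Let $H$ be continuous, let $\beta$ be nondecreasing, and put $\mu_c=d\beta/|c-H|$. Take smooth functions $\beta_n$ with $\beta_n'>0$ and $d\beta_n\to d\beta$ vaguely. By Theorem~\ref{thm:main} and Example~\ref{ex:smooth}, the semigroup of this pair is the limit of those of $u_t=H(u_x)+(\beta_n(u_x))_x$. For $H=0$ and $\beta=\sgn$ it is the total variation flow. In a general pair, atoms of $\mu_c$ correspond to flat pieces of the waves, and intervals without mass correspond to corners. Atoms may be dense and may coexist with a Cantor part, each part having its own dependence on $c$.
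\end{example}

\subsection{Payment-free semigroups}
Following~\cite{AGH18}, we say that $S$ is \emph{payment-free} if $S_t(\lambda u)=\lambda S_tu$ for all $\lambda>0$. Let us call \emph{profile} a pair $(\theta,\rho)$, with $\theta\in\R$ and $\rho:\R\setminus\{\theta\}\to\R_+$, such that $\rho$ is nonincreasing and right-continuous on $(\theta,\infty)$, is nondecreasing and left-continuous on $(-\infty,\theta)$, and satisfies
\begin{equation}\label{eq:integral}
\int_{|s|\geq|\theta|+1}\rho(s)\,\frac{ds}{|s|}<\infty .
\end{equation}

\begin{corollary}\label{cor:free}
The payment-free local Shapley semigroups on the line are in bijection with the ordered pairs of profiles $(\theta_+,\rho_+)$, $(\theta_-,\rho_-)$. The correspondence is
\begin{equation}\label{eq:free}
H(p)=\theta_\pm|p|,\qquad\mu_c(dp)=\rho_\pm\Big(\frac c{|p|}\Big)\frac{dp}{|p|}\qquad\text{for }\pm p>0,
\end{equation}
with no mass at $p=0$.
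\end{corollary}

\begin{proof}
By~\eqref{eq:H} and~\eqref{eq:mu}, the semigroup $u\mapsto\lambda^{-1}S_t(\lambda u)$ has characteristics $\lambda^{-1}H(\lambda\,\cdot)$ and $B\mapsto\mu_{\lambda c}(\lambda B)$. By Theorem~\ref{thm:main}, $S$ is thus payment-free if, and only if, $H$ is positively homogeneous and
\begin{equation}\label{eq:scaling}
\mu_{\lambda c}(\lambda B)=\mu_c(B)\qquad\text{for all }\lambda>0.
\end{equation}
Two profiles define by~\eqref{eq:free} a characteristic pair with these properties. Here condition~\eqref{eq:integral} is equivalent to the finiteness of $\mu_c$ near $p=0$ for all $c\neq0$, and it implies $\mu_c(I)\to0$ as $|c|\to\infty$.

Conversely, let $S$ be payment-free and let $c\neq0$. Letting $\lambda\to\infty$ in~\eqref{eq:scaling} gives $\mu_c(\{0\})=0$. On a component of $\{p\neq0\mid H(p)\neq c\}$, the quantity $\mu_c(\lambda^{-1}B)=\mu_{\lambda c}(B)$ is monotone in $\lambda$ near $1$, in the same direction for all compact sets $B$. In the variable $\log|p|$, the measure $\mu_c$ therefore has a distributional derivative of constant sign, and so it has a monotone density. We write this density as $\rho_\pm(c/|p|)$. By~\eqref{eq:scaling}, the functions $\rho_\pm$ do not depend on $|c|$. The monotonicity of $\mu_c$ in $c$ shows that they have unique versions with the monotonicity and one-sided continuity of a profile. Formula~\eqref{eq:free} for $c=0$ follows by one-sided continuity.
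\end{proof}

\begin{example}
Formally, \eqref{eq:free} describes the equation
\[
u_t=|u_x|\,G_\pm\big(u_{xx}/|u_x|\big),
\]
where $G_\pm$ is the generalized inverse of $s\mapsto\sgn(s-\theta_\pm)/\rho_\pm(s)$. Condition~\eqref{eq:integral} holds for $G(k)=\sgn(k)|k|^\alpha$ with any $\alpha>0$. For $G(k)=\sgn(k)(\exp|k|^\alpha-1)$, it holds if, and only if, $\alpha<1$.
\end{example}

\subsection{Approximation by games with finitely many actions}

\begin{corollary}\label{cor:approx}
Every local Shapley semigroup $S$ on the line is a limit of semigroups of Isaacs equations~\eqref{eq:Isaacs} with finite action sets $A$ and $B_a$. If $S$ is payment-free, the running payments $r_{ab}$ can all be taken equal to zero.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:main} shows that $S$ is a limit of semigroups $S^F$. Since convergence is metrizable, it suffices by Example~\ref{ex:visc} to approximate each such $F$, locally uniformly, by finite minimax expressions. Let
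\[
q_N(p,k)=N(|p|+\max(k,0)),
\]
which is the support function of the rectangle $P=[-N,N]\times[0,N]$. Given a square $Q\subset\R^2$ and $\eps>0$, uniform continuity and monotonicity give $F(z)-F(y)\leq\eps+q_N(z-y)$ on $Q\times Q$ for $N$ large. If $Y$ is a sufficiently fine finite net of $Q$, the function $\min_{y\in Y}\{F(y)+q_N(z-y)\}$ is then within $\eps$ of $F(z)$ on $Q$. It has the required form.

Now let $S$ be payment-free. We first check that $F$ can be taken positively homogeneous. Each $\rho_\pm$ is the increasing limit of nonnegative functions $\tilde\rho^n_\pm$ which are continuous on $\R\setminus\{\theta_\pm\}$, have the same monotonicity, and vanish for $|s|$ large. Let $\rho^n_\pm(s)=\tilde\rho^n_\pm(s)+1/(n|s-\theta_\pm|)$. The pairs given by~\eqref{eq:free} for these profiles converge to the characteristics of $S$. They are as in Example~\ref{ex:smooth}, with
\[
K_n(p,c)=\sgn(c-H(p))\,\frac{|p|}{\rho^n_\pm(c/|p|)} .
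\]
Indeed, $|K_n|\leq n|c-H(p)|$, and $K_n=n(c-H(p))$ when $|c|/|p|$ is large, so $K_n$ extends continuously to $\R^2$. As $K_n$ is positively homogeneous, so is the associated function $F$.

For such an $F$ and $N$ large, $F_N(z)=\inf_{y\in\R^2}\{F(y)+q_N(z-y)\}$ is finite and positively homogeneous. It satisfies $F_N(z)-F_N(y)\leq q_N(z-y)$, and $F_N\to F$ locally uniformly. By the minimax theorem of~\cite{AGH18} for positively homogeneous nonexpansive functions,
\[
F_N(z)=\min_{y\in\R^2}\ \max_{\pi\in P_y}\ \langle\pi,z\rangle,\qquad P_y=\{\pi\in P\mid\langle\pi,y\rangle\leq F_N(y)\},
\]
and the minimum is attained at $y=z$. As in~\cite{AGH18}, restrict $y$ to a finite net of the unit circle, and $\pi$ to the vertices of the polygon $P_y$. The resulting function agrees with $F_N$ on the net, and both functions are $2N$-Lipschitz and positively homogeneous. So it tends to $F_N$ locally uniformly as the net is refined. It has the form~\eqref{eq:Isaacs} with $r_{ab}=0$.
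\end{proof}

\end{document}
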